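\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uh}{\widehat U}
\newcommand{\Vc}{\check V}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\spn}{\operatorname{span}}

\title{One pair of vectors suffices: a short proof of the\\ SuperPCA subspace bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In principal component analysis (PCA), signals of similar strength are hard to
separate, yet they can lie close to a larger space of sample principal
components. The main theorem of Haas, Meier, Nakatsukasa and Park, which
motivates their algorithm SuperPCA, quantifies this by an a posteriori bound on
the sine of the largest canonical angle. We prove that theorem in a few lines,
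by evaluating the sample covariance matrix on the single pair of vectors that
realizes the angle. The argument needs no change of basis, no matrix equation to
solve and no perturbation theorem. It also proves more: under the same
hypothesis, the same expression bounds the tangent of the angle, and in this
form the bound is attained.
\end{abstract}

\section{Introduction}\label{sec:intro}
PCA estimates the directions of largest variance of a distribution from a
sample. A standard setting for its analysis is Johnstone's spiked covariance
model~\cite{johnstone}, where the data are independent vectors
\begin{equation}\label{eq:model}
  x_1,\dots,x_n\sim\mathcal N(0,K_{\mathrm{pop}}),\qquad
  K_{\mathrm{pop}}=\sum_{j=1}^k\beta_ju_ju_j^T+\sigma^2I_p .
\end{equation}
Here $u_1,\dots,u_k\in\R^p$ are orthonormal signal directions,
$\beta_1\ge\dots\ge\beta_k>0$ are their strengths, and $\sigma>0$. The signals
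are estimated by the leading left singular vectors of
$X_n=[x_1,\dots,x_n]/\sqrt n$, that is, by the leading eigenvectors of
$S_n=X_nX_n^T$.

Haas, Meier, Nakatsukasa and Park~\cite[Thm.~3.2]{hmnp} bound the angle between
the first $r_1$ signals and the first $r_2\ge r_1$ of these singular vectors.
The gap in their bound runs from index $r_1$ to index $r_2+1$, so it can be
widened by taking more singular vectors. The purpose of this note is to give a
simpler proof of their result.

\subsection{A motivating example}\label{sec:example}
The argument is already visible in the plane. Given $a>b\ge0$ and $\rho\ge0$,
put $\tau=a\rho/(a^2-b^2)$ and take $u_1=e_1$ and $X_n=S_n^{1/2}$, where
\[
  S_n=b^2I_2+(a^2-b^2)\begin{bmatrix}1\\ \tau\end{bmatrix}
      \begin{bmatrix}1&\tau\end{bmatrix}
     =\begin{bmatrix}a^2&a\rho\\ a\rho&b^2+a\rho\tau\end{bmatrix}.
\]
The leading eigenvector makes the angle $\theta=\arctan\tau$ with $u_1$. The
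trailing eigenvector is $w=(\sin\theta,-\cos\theta)^T$, and the first row of
$S_nw=b^2w$ reads
\begin{equation}\label{eq:plane}
  (a^2-b^2)\sin\theta=a\rho\cos\theta .
\end{equation}
Thus computing the one number $u_1^TS_nw$ in two ways determines the angle. We
shall see that in any dimension the same computation gives \eqref{eq:plane} with
``$\le$'' in place of ``$=$''.

\subsection{Contributions}
We give
\begin{itemize}
\item a proof of the main theorem \cite[Thm.~3.2]{hmnp} by one scalar
  inequality, which improves its sine to a tangent at no extra cost
  (Theorem~\ref{thm:multi}), and
\item a direct deduction of the general form \cite[Thm.~7.3]{hmnp}, with the
  same improvement (Theorem~\ref{thm:general}).
\end{itemize}
For completeness we also derive the single-signal bound \cite[Thm.~3.1]{hmnp}
from a standard Rayleigh quotient estimate. The proofs, in
Section~\ref{sec:proofs}, use none of the results that we cite.

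\subsection{Notation}
Singular values are written $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$, with
$\sigma_j(X_n)=0$ for $j>\min(p,n)$. We fix $1\le r_1\le r_2\le\min(p,n)$ and
assume $r_2<p$, since otherwise the sample subspace is all of $\R^p$ and every
angle is zero. A full orthonormal basis of left singular vectors of $X_n$,
ordered by decreasing singular value, is split as $[\Uh_1,\Uh_2,\Uh_3]$ into
blocks of $r_1$, $r_2-r_1$ and $p-r_2$ columns. The matrix
$U_1\in\R^{p\times r_1}$ has orthonormal columns $u_1,\dots,u_{r_1}$, and
$[U_1,U_\perp]$ is orthogonal. We write $\norm{\cdot}_2$ for the Euclidean and
spectral norms, and $\norm{\cdot}_F$ for the Frobenius norm.

The columns of $\Vc\in\R^{n\times r_1}$ are the leading right singular vectors
of $U_1^TX_n$, and we abbreviate
\begin{equation}\label{eq:abrho}
  a=\sigma_{\min}(U_1^TX_n),\qquad b=\sigma_{r_2+1}(X_n),\qquad
  \rho=\norm{U_\perp^TX_n\Vc}_2 .
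\end{equation}
In the example above, these are the given numbers $a$, $b$ and $\rho$.

\section{Review of related work}\label{sec:review}
We first describe the existing proofs of the sine bound $a\rho/(a^2-b^2)$, and
then the classical work from which our method comes.

\subsection{Earlier proofs of the bound}
The proof in \cite[Sec.~7.2]{hmnp} adapts a technique of
Nakatsukasa~\cite{nak20}. It rotates $X_n$ to block triangular form and
partitions the trailing left and right singular vectors. This produces two
coupled matrix equations, from which the right singular vectors are eliminated
after taking norms. A triangle inequality for subspaces of unequal dimensions
gives the general form.

For $r_1=r_2$, the bound is Proposition~1 of Cai and Zhang~\cite{cz} applied to
$X_n^T$. They solve the eigenvalue equations entry by entry in a rotated basis
and then assemble a norm estimate. Lyu and Wang~\cite[Prop.~3.6]{lw} give a
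shorter derivation, again for $r_1=r_2$. It rests on two auxiliary results: an
exact Hadamard product formula for $\Uh_3^TU_1$ \cite[Thm.~3.1]{lw}, and a norm
bound for such products \cite[Lem.~3.4]{lw}. Both papers also treat the
Frobenius norm.

All three proofs work with equations for the entire matrix $\Uh_3^TU_1$, and all
three bound the sine. We use only the top singular pair of that matrix, and the
right singular vectors of $X_n$ never appear.

\subsection{Classical perturbation theory}
The classical theorems, applied directly, give weaker bounds. Wedin's
$\sin\theta$ theorem~\cite{wedin} leads to $\rho/(a-b)$, which is too large by
the factor $1+b/a$. The generalized $\tan\theta$ theorem of Davis and
Kahan~\cite[Thm.~6.3]{dk} (see also~\cite{nak12}), applied to $S_n$, bounds the
tangent by $\norm{U_\perp^TS_nU_1}_2/(a^2-b^2)$. This numerator is at least
$a\rho$, with equality when $r_1=1$, but it can be as large as
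$\sigma_1(U_1^TX_n)\rho$. The loss can therefore equal the condition number of
$U_1^TX_n$.

Testing against the vectors that realize a canonical angle is the device of
Davis and Kahan's proof of the $\tan\theta$ theorem \cite[Sec.~6]{dk}, and we
borrow it from them. Our observation is that, for the test vector $u$, both the
gap and the residual are controlled by the same number $t=\norm{X_n^Tu}_2$.
Keeping $t$ until the last step avoids the condition number. That last step is
the monotonicity of $t-b^2/t$, which Cai and Zhang also use in their entrywise
estimates.

\section{Main theoretical results: a tangent bound for the larger subspace}
\label{sec:results}
The cosines of the canonical angles $\Theta(U_1,[\Uh_1,\Uh_2])$ are the singular
values of $[\Uh_1,\Uh_2]^TU_1$. By Pythagoras' theorem, the largest angle
$\theta$ satisfies
\begin{equation}\label{eq:sine}
  \sin\theta=\norm{\sin\Theta(U_1,[\Uh_1,\Uh_2])}_2=\norm{\Uh_3^TU_1}_2 .
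\end{equation}
The inequalities below hold for every real matrix $X_n$ and all orthonormal
vectors $u_j$. The model \eqref{eq:model} is needed only for the statements
about independence.

\subsection{Estimating one signal}
The first bound compares the sample variance along $u_1$ with the largest sample
variance.

\begin{theorem}[{\cite[Thm.~3.1]{hmnp}}]\label{thm:one}
If $\sigma_1(X_n)>\sigma_{r_1+1}(X_n)$, then the angle between $u_1$ and
$\spn(\Uh_1)$ satisfies
\begin{equation}\label{eq:one}
  \sin\theta(u_1,\Uh_1)\le
  \sqrt{\frac{\sigma_1(X_n)^2-\norm{u_1^TX_n}_2^2}
             {\sigma_1(X_n)^2-\sigma_{r_1+1}(X_n)^2}} .
\end{equation}
\end{theorem}

\subsection{Estimating multiple signals}
The main result is the following. Deleting the middle term of \eqref{eq:multi}
gives \cite[Thm.~3.2]{hmnp}.

\begin{theorem}\label{thm:multi}
If $\sigma_{\min}(U_1^TX_n)>\sigma_{r_2+1}(X_n)$, then $\theta<\pi/2$ and
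\begin{equation}\label{eq:multi}
  \norm{\sin\Theta(U_1,[\Uh_1,\Uh_2])}_2\le\tan\theta\le
  \frac{\norm{U_\perp^TX_n\Vc}_2\,\sigma_{\min}(U_1^TX_n)}
       {\sigma_{\min}(U_1^TX_n)^2-\sigma_{r_2+1}(X_n)^2}.
\end{equation}
Under the model \eqref{eq:model}, with $U_1$ the leading signal directions,
$\Vc$ is independent of $U_\perp^TX_n$.
\end{theorem}

\begin{remark}
Call the right-hand side $\tau$. The sine bound is informative only when
$\tau<1$, whereas \eqref{eq:multi} gives $\sin\theta\le\tau/\sqrt{1+\tau^2}<1$
whenever the hypothesis holds. Section~\ref{sec:example} attains
$\tan\theta=\tau$ for every $a>b\ge0$ and $\rho\ge0$, so no better bound is
possible in terms of these three numbers alone.
\end{remark}

\section{Conclusion}
The subspace bound behind SuperPCA follows from the planar computation
\eqref{eq:plane}, carried out for the signal combination that the sample
subspace captures worst. The dimension $r_2$ enters only through the number $b$,
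so subspaces of unequal dimensions need no separate treatment. The cosine in
\eqref{eq:plane} survives the argument and makes the bound sharp.

\section{Proofs of Theorems \ref{thm:one} and \ref{thm:multi}}\label{sec:proofs}
The two proofs are independent of each other. After the second we state and
deduce its general form.

\subsection{Proof of Theorem \ref{thm:one}}
This is the usual estimate of an eigenvector error by a Rayleigh quotient; see,
for example, \cite[Lem.~1]{garber} for $r_1=1$.

\begin{proof}
Put $s=\sin\theta(u_1,\Uh_1)$. Expanding $u_1$ in the eigenvectors of $S_n$
gives
\[
  \norm{u_1^TX_n}_2^2=u_1^TS_nu_1
  \le(1-s^2)\,\sigma_1(X_n)^2+s^2\,\sigma_{r_1+1}(X_n)^2 ,
\]
which rearranges to \eqref{eq:one}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}
Recall $a$, $b$ and $\rho$ from \eqref{eq:abrho}.

\begin{proof}
Put $s=\sin\theta$ and $c=\cos\theta$. By \eqref{eq:sine}, $s$ is a singular
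value of $\Uh_3^TU_1$. Let $\xi$ and $\zeta$ be corresponding right and left
singular vectors. The unit vectors $u=U_1\xi$ and $w=\Uh_3\zeta$ then satisfy
\[
  \Uh_3\Uh_3^Tu=sw,\qquad U_1U_1^Tw=su .
\]
Since $S_nw\in\spn(\Uh_3)$, the first relation gives
$u^TS_nw=s\,w^TS_nw\le sb^2$. By the second, $su-w$ lies in $\spn(U_\perp)$ and
has length $c$. The vector $X_n^Tu=(U_1^TX_n)^T\xi$ lies in $\spn(\Vc)$ and has
length $t\ge a$. Hence
\begin{equation}\label{eq:key}
  s\,(t^2-b^2)\;\le\;s\,u^TS_nu-u^TS_nw\;=\;(su-w)^TX_n\,(X_n^Tu)
  \;\le\;c\,\rho\,t ,
\end{equation}
where the last step is the definition of $\rho$ as a spectral norm. Divide by
$t$ and use $t-b^2/t\ge a-b^2/a>0$ to obtain $s\,(a-b^2/a)\le c\rho$. This
excludes $c=0$, and gives $s\le s/c\le a\rho/(a^2-b^2)$, which is
\eqref{eq:multi}.

Under \eqref{eq:model}, the matrices $U_1^TX_n$ and $U_\perp^TX_n$ are jointly
Gaussian. They are uncorrelated, because the samples are independent and
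$U_\perp^TK_{\mathrm{pop}}U_1=0$. So they are independent, and $\Vc$ is a
function of the first.
\end{proof}

\begin{remark}
The same argument covers the Frobenius norm bound of \cite{cz,lw}. Apply it to
each nonzero singular value $s_i=\sin\theta_i$ in a singular value decomposition
of $\Uh_3^TU_1$, with singular vectors $\xi_i,\zeta_i$. The vectors
$z_i=(s_iU_1\xi_i-\Uh_3\zeta_i)/\cos\theta_i$ are orthonormal and lie in
$\spn(U_\perp)$. Using the Cauchy--Schwarz inequality in the last step of
\eqref{eq:key} gives $(a-b^2/a)\tan\theta_i\le\norm{z_i^TX_n\Vc}_2$. Summing
squares yields
$\norm{\tan\Theta}_F\le a\norm{U_\perp^TX_n\Vc}_F/(a^2-b^2)$.
\end{remark}

The general form in \cite{hmnp} allows the signal subspace to be enlarged as
well. For $r_1\le r_*\le r_2$, let $U_*=[u_1,\dots,u_{r_*}]$ have orthogonal
complement $U_{*,\perp}$, and let $\Vc_*$ hold the $r_*$ leading right singular
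vectors of $U_*^TX_n$.

\begin{theorem}[General form of Theorem \ref{thm:multi}]\label{thm:general}
For every $r_*\in[r_1,r_2]$ such that
$\sigma_{\min}(U_*^TX_n)>\sigma_{r_2+1}(X_n)$,
\begin{equation}\label{eq:general}
  \norm{\sin\Theta(U_1,[\Uh_1,\Uh_2])}_2\le\tan\theta\le
  \frac{\norm{U_{*,\perp}^TX_n\Vc_*}_2\,\sigma_{\min}(U_*^TX_n)}
       {\sigma_{\min}(U_*^TX_n)^2-\sigma_{r_2+1}(X_n)^2}.
\end{equation}
In particular, the right-hand side may be minimized over all such $r_*$. Under
\eqref{eq:model}, $\Vc_*$ is independent of $U_{*,\perp}^TX_n$ for each fixed
$r_*$.
\end{theorem}

\begin{proof}
The matrix $\Uh_3^TU_1$ is a submatrix of $\Uh_3^TU_*$, so by \eqref{eq:sine}
the largest angle for $U_1$ is at most that for $U_*$. Now apply
Theorem~\ref{thm:multi} to $U_*$.
\end{proof}

\begin{remark}
The outer inequality in \eqref{eq:general} is what the proof of
\cite[Thm.~7.3]{hmnp} establishes. The printed statement there leaves the
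positivity of the denominator implicit, and it takes the right singular vectors
from $U_1^TX_n$, whereas its proof takes them from $U_*^TX_n$. The choice made
in the proof is the correct one. Indeed, let $p=n=3$, $u_j=e_j$, $r_1=1$,
$r_*=r_2=2$ and $X_n=S_n^{1/2}$, where
\[
  S_n=\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix}.
\]
Then $\sigma_{\min}(U_*^TX_n)^2=1>2-\sqrt2=b^2$ and $\Uh_3=(1,-\sqrt2,1)^T/2$,
so $\sin\theta=1/2$. With $\Vc=X_n^Te_1/\sqrt2$ in place of $\Vc_*$, the
numerator would vanish, since $e_3^TS_ne_1=0$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{cz}
T.~T. Cai and A.~Zhang,
\emph{Rate-optimal perturbation bounds for singular subspaces with applications
to high-dimensional statistics},
Ann. Statist., 46 (2018), pp.~60--89; arXiv:1605.00353.

\bibitem{dk}
C.~Davis and W.~M. Kahan,
\emph{The rotation of eigenvectors by a perturbation. III},
SIAM J. Numer. Anal., 7 (1970), pp.~1--46.

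\bibitem{garber}
D.~Garber, E.~Hazan, C.~Jin, S.~M. Kakade, C.~Musco, P.~Netrapalli, and
A.~Sidford,
\emph{Faster eigenvector computation via shift-and-invert preconditioning},
arXiv:1605.08754, 2016.

\bibitem{hmnp}
I.-B. Haas, M.~Meier, Y.~Nakatsukasa, and T.~Park,
\emph{SuperPCA: subspace analysis and an efficient algorithm for
high-dimensional PCA},
arXiv:2609.26406, 2026.

\bibitem{johnstone}
I.~M. Johnstone,
\emph{On the distribution of the largest eigenvalue in principal components
analysis},
Ann. Statist., 29 (2001), pp.~295--327.

\bibitem{lw}
H.~Lyu and R.~Wang,
\emph{An exact $\sin\Theta$ formula for matrix perturbation analysis and its
applications},
arXiv:2011.07669, version of July 2021.

\bibitem{nak12}
Y.~Nakatsukasa,
\emph{The $\tan\theta$ theorem with relaxed conditions},
Linear Algebra Appl., 436 (2012), pp.~1528--1534.

\bibitem{nak20}
Y.~Nakatsukasa,
\emph{Sharp error bounds for Ritz vectors and approximate singular vectors},
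Math. Comp., 89 (2020), pp.~1843--1866; arXiv:1810.02532.

\bibitem{wedin}
P.-\AA. Wedin,
\emph{Perturbation bounds in connection with singular value decomposition},
BIT, 12 (1972), pp.~99--111.

\end{thebibliography}

\end{document}
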